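\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[Convergence of Penalized Langevin Diffusion]{An Elementary Proof of Convergence of Penalized Langevin Diffusion for Constrained Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of a theorem of Mane and Boukardagha: the invariant measures of penalized Langevin diffusions approach that of the reflected diffusion on a closed, convex domain at a polynomial rate in Wasserstein--2 distance. We obtain the rate $n^{-1/4}$ in the penalty parameter from one explicit coupling and a one-dimensional substitution. The domain need not be bounded or smooth.
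\end{abstract}

\maketitle

\section{Introduction}
We study the Langevin diffusion reflected in a closed, convex domain $D\subset\bbR^d$,
\begin{equation}\label{X}
dX_t=-\nabla g(X_t)\,dt+\sigma\,dB_t+dK_t .
\end{equation}
Here $g$ is a strongly convex potential, $\sigma>0$, $B$ is a standard Brownian motion, and $K$ pushes the path inward at $\partial D$. In constrained sampling, one often trades the reflection for a penalty of strength $n\ge1$ and simulates instead
\begin{equation}\label{Xn}
dX^n_t=-\nabla f_n(X^n_t)\,dt+\sigma\,dB_t,\qquad f_n(x)\coloneqq g(x)+\frac n2\dist^2(x,D).
\end{equation}
Mane and Boukardagha \cite[Theorem 3.12]{MB} bound the resulting bias: the invariant measures $\pi$ of \eqref{X} and $\pi^n$ of \eqref{Xn} satisfy
\begin{equation}\label{goal}
W_2(\pi,\pi^n)\le Cn^{-\delta}
\end{equation}
for some $C,\delta>0$. They run both diffusions for a time of order $\log n$, and combine the exponential ergodicity of each with S{\l}omi\'nski's estimate of order $(\log n/n)^{1/4}$ for the distance between the paths \cite[Theorem 4.1]{Slo}. This leads to exponents $\delta<1/4$.

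For compact $D$, several authors have compared the two Gibbs densities directly. Brosse, Durmus, Moulines and Pereyra \cite{BDMP} bound the total variation and $W_1$ distances by estimating the mass outside $D$, using among other tools Steiner's formula. In $W_2$, G\"urb\"uzbalaban, Hu and Zhu \cite{GHZ} obtain the rate $(\log n/n)^{1/8}$ from a weighted Pinsker inequality, and Yu, Zhang and Yu \cite{YZY} obtain $n^{-1/4-1/(2d)}$ for $d\geq3$ from a radial transport map. When $\partial D$ is also $C^2$, Seo, Choi and Kim \cite[Proposition 2.11]{SCK} reach the sharp rate $n^{-1/2}$ through a negative Sobolev estimate. These results do not cover the unbounded domains allowed in \eqref{goal}.

In this paper, we prove \eqref{goal} with $\delta=1/4$ for every closed, convex domain (Theorem \ref{main}). We follow \cite{BDMP} in reducing the problem to an integral over the complement of $D$. Since $\pi$ is $\pi^n$ conditioned on $D$, we keep a sample of $\pi^n$ when it lies in $D$ and redraw it otherwise; this is the standard maximal coupling, as in \cite[Theorem 6.15]{Vil}. The simplification lies in the integral, which we estimate one coordinate line at a time. Along a line, the distance to $D$ has at most two monotone pieces, so it can itself serve as the variable of integration. This adapts the classical idea of bounding the surface area of a convex set by its projections, used for Gaussian measure by Ball \cite{Ball}. No ergodic rate, pathwise rate, volume formula or transport inequality is needed.

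The proof of the rate is contained in Section 3. It starts from the Gibbs formula for $\pi$, which is well known (see, e.g., \cite[Lemma 18]{Lam} for compact $D$). We prove that formula for general $D$ in Section 2, so that no result of \cite{MB} or \cite{Slo} is used.

\section{Invariant Measures via Penalization}
Our standing assumptions are the following.
\begin{enumerate}
\item[(H1)] $D\subset\bbR^d$ is closed and convex, with nonempty interior.
\item[(H2)] $g\in C^1(\bbR^d)$ is $m$-strongly convex, and $\nabla g$ is $L$-Lipschitz.
\end{enumerate}

\begin{rem}
These are the hypotheses of \cite[Theorem 3.12]{MB}. The linear growth condition on $\nabla g$ listed there follows from (H2). Nonempty interior is implicit there: otherwise $D$ lies in a hyperplane and \eqref{X} has no solution, since terms of bounded variation cannot cancel the normal component of $B$.
\end{rem}

Write $\rho(x)\coloneqq\dist(x,D)$, and let $\Pi(x)$ be the point of $D$ nearest to $x$. Recall that $\rho$ is convex and that $\rho^2/2$ has the Lipschitz gradient $x-\Pi(x)$ \cite{Mor}. Thus $f_n$ is $m$-strongly convex, $\nabla f_n$ is Lipschitz, and $\nabla f_n=\nabla g$ on $D$. By (H2), there is a constant $c$ with
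\begin{equation}\label{growth}
g(x)\ge \frac m4\|x\|^2-c\qquad\text{for all }x\in\bbR^d.
\end{equation}
We may therefore define probability measures with finite second moments by
\begin{equation}\label{gibbs}
\pi(dx)\coloneqq\frac1Z\,e^{-2g(x)/\sigma^2}\,\mathbf 1_D(x)\,dx,\qquad
\pi^n(dx)\coloneqq\frac1{Z_n}\,e^{-2g(x)/\sigma^2}e^{-n\rho(x)^2/\sigma^2}\,dx .
\end{equation}
Note that $0<Z\le Z_n$ and $\pi=\pi^n(\,\cdot\mid D)$.

We quote two classical facts about the equations themselves.
\begin{enumerate}
\item[(F1)] For each starting point in $D$, equation \eqref{X} has a unique strong solution $(X,K)$ \cite[Theorem 4.1]{Tan}. By definition, $X$ is continuous and stays in $D$, $K$ is continuous with $K_0=0$ and finite variation $|K|_t$ on each $[0,t]$, and $dK_t=\nu_t\,d|K|_t$ for unit vectors $\nu_t$ satisfying, $d|K|$-almost everywhere,
\begin{equation}\label{normal}
\langle X_t-z,\nu_t\rangle\le0\qquad\text{for all }z\in D.
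\end{equation}
\item[(F2)] If $f$ is strongly convex with Lipschitz gradient, then the probability density proportional to $e^{-2f/\sigma^2}$ is invariant for $dY_t=-\nabla f(Y_t)\,dt+\sigma\,dB_t$. See \cite[Theorem 2.1]{RT} for $f\in C^2$. The general case follows by Gr\"onwall's lemma, since convolution with a symmetric mollifier approximates $f$ and $\nabla f$ uniformly.
\end{enumerate}

The next proof uses the convergence of $X^n$ to $X$ without any rate, which is also classical \cite{Men}. We derive it from the usual energy estimate \cite{Tan} and an exponential averaging like the one used for backward equations in \cite{EKPPQ}.

\begin{lem}\label{invariant}
Under \textup{(H1)} and \textup{(H2)}, the measures $\pi$ and $\pi^n$ in \eqref{gibbs} are the unique invariant probability measures of \eqref{X} and \eqref{Xn}, respectively.
\end{lem}

\begin{proof}
For either equation, the difference $\Delta$ of two solutions driven by the same $B$ satisfies $d\|\Delta_t\|^2\le-2m\|\Delta_t\|^2dt$, by strong convexity and \eqref{normal}. Hence $\Delta_t\to0$, and any two invariant probability measures agree on bounded Lipschitz functions. By (F2), it only remains to show that $\pi$ is invariant for \eqref{X}.

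Drive $X$ and $X^n$ by the same $B$ from the same $X_0\sim\pi$, independent of $B$. Fix $T>0$ and a sample path, and let $S_n\coloneqq\sup_{t\le T}\|X^n_t-X_t\|$. Apply the chain rule to $X^n-X$, which has bounded variation. Monotonicity of $\nabla f_n$, followed by \eqref{normal} with $z=\Pi(X^n_s)$, gives for $t\le T$
\begin{equation}\label{energy}
\frac12\|X^n_t-X_t\|^2\le\int_0^t\langle X_s-X^n_s,\nu_s\rangle\,d|K|_s\le|K|_T\,\sup_{s\le T}\rho(X^n_s).
\end{equation}
The drift in \eqref{Xn} is $-nx+n\Pi(x)-\nabla g(x)$, so variation of constants yields
\[
X^n_t=\Big[e^{-nt}X_0+\int_0^tne^{-n(t-s)}\Pi(X^n_s)\,ds\Big]-\int_0^te^{-n(t-s)}\nabla g(X^n_s)\,ds+\sigma U^n_t,
\]
where
\[
U^n_t\coloneqq B_t-\int_0^tne^{-n(t-s)}B_s\,ds=\int_0^\infty e^{-u}\big(B_t-B_{(t-u/n)^+}\big)\,du .
\]
The bracket is an average of points of $D$, so it lies in $D$. The other two terms therefore bound $\rho(X^n_t)$, and \eqref{energy} gives
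\[
\frac12S_n^2\le|K|_T\Big(\frac{\sup_{t\le T}\|\nabla g(X_t)\|+LS_n}{n}+\sigma\sup_{t\le T}\|U^n_t\|\Big).
\]
Since $B$ is uniformly continuous on $[0,T]$, the last supremum tends to $0$, and hence $S_n\to0$.

Now let $\varphi\ge0$ be bounded and continuous. Since $\pi\le(Z_n/Z)\,\pi^n$ and $\pi^n$ is invariant for \eqref{Xn},
\[
\bbE\,\varphi(X^n_T)\le\frac{Z_n}Z\int\varphi\,d\pi^n=\frac1Z\int_{\bbR^d}\varphi\,e^{-2g/\sigma^2}e^{-n\rho^2/\sigma^2}\,dx .
\]
Dominated convergence on both sides gives $\bbE\,\varphi(X_T)\le\int\varphi\,d\pi$. So the law of $X_T$ is at most $\pi$, and as both have mass one, they are equal.
\end{proof}

\section{Convergence of the Invariant Measures in Wasserstein--2 Distance}
From here on, we work only with the densities \eqref{gibbs}. Recall that $W_2(\mu,\mu')^2$ is the infimum of $\bbE\|\xi-\eta\|^2$ over all couplings $\xi\sim\mu$, $\eta\sim\mu'$. We first estimate the penalty factor outside $D$ against a product weight. Write $\|y\|_1\coloneqq\sum_i|y_i|$.

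\begin{lem}\label{lines}
Let $D\subset\bbR^d$ be nonempty, closed and convex. For every $\beta>0$,
\[
\int_{D^c}e^{-\beta\rho(y)^2}e^{-\|y\|_1}\,dy\le\frac{d\,2^d}{\sqrt\beta}.
\]
\end{lem}

\begin{proof}
On $D^c$, the function $\rho$ is $C^1$ and $\nabla\rho(y)=(y-\Pi(y))/\rho(y)$ is a unit vector, so $1\le\sum_i|\partial_i\rho|$. Fix $i$ and a line parallel to the $i$-th axis. Since $\rho$ is convex, the part of this line outside $D$ splits into at most two intervals on which $\rho$ is monotone. Substituting $u=\rho$ on each of them,
\[
\int_{\bbR}\mathbf 1_{D^c}\,|\partial_i\rho|\,e^{-\beta\rho^2}\,dy_i\le2\int_0^\infty e^{-\beta u^2}\,du\le\frac2{\sqrt\beta}.
\]
Multiply by $\prod_{j\ne i}e^{-|y_j|}\ge e^{-\|y\|_1}$ and integrate over the other coordinates, which contributes a factor $2^{d-1}$. Summing over $i$ gives the claim.
\end{proof}

\begin{thm}\label{main}
Assume \textup{(H1)} and \textup{(H2)}. There is a constant $C>0$ such that, for all $n\ge1$, the invariant measures $\pi$ of \eqref{X} and $\pi^n$ of \eqref{Xn} satisfy
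\[
W_2(\pi,\pi^n)\le Cn^{-1/4}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{invariant}, the two measures are given by \eqref{gibbs}. Take independent $\xi\sim\pi$ and $\eta\sim\pi^n$, and set $\xi'\coloneqq\eta$ if $\eta\in D$ and $\xi'\coloneqq\xi$ otherwise. Since $\pi=\pi^n(\,\cdot\mid D)$, we have $\xi'\sim\pi$. Using $Z_n\ge Z$,
\[
W_2(\pi,\pi^n)^2\le\bbE\|\xi'-\eta\|^2\le\int_{D^c}\frac{\bbE\|\xi-y\|^2\,e^{-2g(y)/\sigma^2}}{Z}\;e^{-n\rho(y)^2/\sigma^2}\,dy .
\]
The fraction does not depend on $n$, and by \eqref{growth} it is at most $Ae^{-\|y\|_1}$ for some constant $A$. Lemma \ref{lines} with $\beta=n/\sigma^2$ now gives
\[
W_2(\pi,\pi^n)^2\le A\,d\,2^d\sigma\,n^{-1/2}.\qedhere
\]
\end{proof}

\begin{rem}
Once the densities \eqref{gibbs} are given, the proof uses $g$ only through \eqref{growth}. The bound between these two Gibbs measures thus holds for any continuous potential of at least quadratic growth, convex or not.
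\end{rem}

\section{Discrete Approximation and Further Remarks}
The sampling algorithm PCULA of \cite{MB} is the Euler--Maruyama scheme for \eqref{Xn}. If $\mu$ is the law of one of its iterates, or its invariant measure, then Theorem \ref{main} and the triangle inequality give
\[
W_2(\mu,\pi)\le W_2(\mu,\pi^n)+Cn^{-1/4}.
\]
The first term is the error of the unconstrained Langevin algorithm for the smooth, strongly convex potential $f_n$. Any bound on that error therefore carries over to the constrained target.

We have not tried to optimize the constant, which is crude in the dimension. The exponent $1/4$ exceeds those obtained in \cite{MB}, but on compact domains the finer transport arguments of \cite{YZY,SCK} give better ones.

\end{document}
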